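Claude

*Autonomous unpublished manuscript*

Article

# The Price of Dropping Coordination in the Mixed-Integer Asynchronous Level Decomposition

**Abstract:** The asynchronous level decomposition of Colonetti, Finardi and de Oliveira occasionally makes all workers evaluate the same point. These coordination steps are introduced to compute upper bounds, and in convex optimization they can be omitted when Lipschitz constants are known. We ask whether the same holds with integer variables. We study the method without coordination, with static task allocation and an exactly solved master program, for $w$ workers and a feasible set made of $F\le w$ compact convex pieces. For every schedule in which some two workers never answer in the same iteration, we construct an instance with one binary and two continuous variables on which the optimality gap never decreases. For independent and identically distributed sets of responding workers, we determine the worst-case expected number of iterations up to a polynomial in $w$, for fixed algorithmic parameters and suitably bounded data. It is the reciprocal of the probability that consecutive disjoint sets of responses cover the least favorable group of $F$ workers. When $F=w$ and one uniformly random worker answers at a time, it is $e^w$ up to polynomial factors. In that model, sending the previous iterate instead of the newest one restores a polynomial bound. A dynamic-allocation rule gives a polynomial bound on every schedule.

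**Keywords:** stochastic programming; asynchronous computing; level decomposition; mixed-integer optimization; iteration complexity

## 1. Introduction

Two-stage stochastic unit-commitment problems are often solved by decomposition: a master program (MP) proposes commitment decisions, and workers evaluate them on groups of scenarios. Since the workers finish at different times, waiting for all of them wastes computing resources. In an asynchronous implementation, the master updates its model with the answers at hand and sends its new iterate to the idle workers. Different components of the objective are then evaluated at different points.

Several methods cope with this situation for convex problems. References [1,2] track several iterates while their evaluations are completed, and Reference [3] treats outdated answers as an inexact oracle in a proximal bundle method. Iutzeler, Malick and de Oliveira [4] give two asynchronous versions of the level method [5]. The first estimates upper bounds from known Lipschitz constants and needs no coordination. The second occasionally makes all workers evaluate a common point.

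Colonetti, Finardi and de Oliveira [6], building on Reference [7], extend the second version to mixed-integer feasible sets and prove its convergence. They set the first version aside because they do not assume that Lipschitz constants are known. This raises a question that, to our knowledge, has not been studied: *if these constants are known, can coordination be dropped in the mixed-integer setting, and at what cost?*

We answer it for an exactly solved MP and a feasible set made of $F$ compact convex pieces. With static allocation, the method converges if every group of at most $F$ workers answers together infinitely often. It can fail if some group of $F$ workers never does (Theorems 1 and 4). One binary variable and workers answering in cyclic order are enough for failure. When the responding sets are independent and identically distributed, we obtain upper and lower bounds on the worst-case expected number of iterations that match up to polynomial factors (Theorems 2 and 5). For one uniformly random answer at a time and $F=w$, the method converges almost surely but may need about $e^w$ iterations. Two small changes to the dispatch rule remove this slowdown (Theorem 3).

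The mechanism is the following. A worker's own cut influences the point it receives next. On a nonconvex set, an arbitrarily small cut can move the iterate to a distant piece, so each worker may be steered away from the one piece on which its component is expensive. This steering is limited by one fact: cuts that were in transit together yield the same model in any order of arrival. We show that, up to polynomial factors, this is the only limit.

Some ingredients come from earlier work. Lipschitz upper models appear in References [4,8], and the counting argument of Lemma 2 adapts that of Reference [5]. Our construction encodes vector clocks [9,10] in cuts, and the commutation of concurrent messages is familiar from Reference [11]. Dependence between an iterate and the index of the evaluated component is a known difficulty for asynchronous stochastic gradient methods [12]. The exponential lower bounds of Reference [13] are of a different nature, as they apply to all first-order methods. Our instances are solved in polynomially many iterations by the synchronous method.

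Section 2 states the algorithm, its upper bounds and the two variants. Section 3 constructs the hard instances, Section 4 derives the lower bounds, and Section 5 discusses their scope.

## 2. Materials and Methods

We consider the decomposed problem of Reference [6],

$$f_*:=\min_{x\in\mathcal X} f(x),\qquad f(x):=c^Tx+f^1(x)+\dots+f^w(x),\tag{1}$$

where $w\ge2$, $\mathcal X\subset\mathbb R^n$ is compact, and each $f^j:\mathbb R^n\to\mathbb R$ is convex. Given $y\in\mathcal X$, worker $j\in W:=\{1,\dots,w\}$ returns $f^j(y)$ and a subgradient $g^j(y)$. The master knows numbers $b_j$ and $L_j$ such that $f^j\ge b_j$ and $\|g^j\|\le L_j$ on $\mathcal X$. In particular, $f^j$ is $L_j$-Lipschitz on $\mathcal X$. Unmarked norms are Euclidean, and $L:=\|c\|+\sum_jL_j$.

### 2.1. The Coordination-Free Asynchronous Level Decomposition

The *bundle* $Y^j$ is the set of points at which the value of $f^j$ has been received. The bundles define the lower and upper models

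$$\check f^j(x):=\max\Big\{b_j,\ \max_{y\in Y^j}\big[f^j(y)+\langle g^j(y),x-y\rangle\big]\Big\},$$

$$U(x):=c^Tx+\sum_j\min_{y\in Y^j}\big[f^j(y)+L_j\|x-y\|\big],$$

where an empty minimum is $+\infty$. Note that $U\ge f$ on $\mathcal X$. Given a stability center $\hat x$ and a level $f^{\rm lev}$, the MP is

$$\min\{\|x-\hat x\|:\ x\in\mathcal X\cap K\},\qquad K:=\Big\{x:\ c^Tx+\sum_j\check f^j(x)\le f^{\rm lev}\Big\}.\tag{2}$$

The nonempty set $\mathcal A_k\subset W$ of workers answering at iteration $k$ is called a *batch*. The sequence $(\mathcal A_k)_{k\ge1}$ is the *schedule*.

**Algorithm 1: Coordination-Free Asynchronous Level Decomposition.**

1. Choose $\alpha\in(0,1)$, $x_0\in\mathcal X$, bounds $f^{\rm up}\ge f(x_0)$ and $f^{\rm low}\le f_*$, and $0<\varepsilon<\Delta_0:=f^{\rm up}-f^{\rm low}$. Set $\hat x=x_{\rm best}=x_0$, $\hat\Delta=\Delta_0$ and $Y^j=\emptyset$. Send $x_0$ to all workers.
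2. For $k=1,2,\dots$, perform Steps 3–8.
3. Receive the answers of the workers $j\in\mathcal A_k$ and update their bundles.
4. Let $y$ minimize $U$ over $\bigcup_jY^j$. If $U(y)<f^{\rm up}$, set $f^{\rm up}\leftarrow U(y)$ and $x_{\rm best}\leftarrow y$.
5. Set $\Delta\leftarrow f^{\rm up}-f^{\rm low}$. If $\Delta\le\varepsilon$, stop and return $x_{\rm best}$.
6. If $\Delta\le\alpha\hat\Delta$, set $\hat x\leftarrow x_{\rm best}$ and $\hat\Delta\leftarrow\Delta$.
7. Set $f^{\rm lev}\leftarrow f^{\rm up}-\alpha\Delta$. If (2) is infeasible, set $f^{\rm low}\leftarrow f^{\rm lev}$ and go to Step 5.
8. Let $x_k$ be the lexicographically smallest solution of (2). Send $x_k$ to the workers in $\mathcal A_k$.

The rules for the level, the center and the lower bound are those of Reference [6]. Step 4 replaces coordination. The bounds remain valid, so the returned point is $\varepsilon$-optimal. We write $\tau\in\mathbb N\cup\{\infty\}$ for the iteration at which the algorithm stops.

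### 2.2. Convergence Analysis

We use the following assumptions, the third only where stated.

**Hypothesis 1 (H1).** *The set $\mathcal X$ has diameter at most $D$ and is a union of compact convex pieces $\mathcal X_1,\dots,\mathcal X_F$.*

**Hypothesis 2 (H2).** *Each worker's answer is a function of the point it receives, and the MP is solved exactly.*

**Hypothesis 3 (H3).** *The batches are independent and identically distributed.*

For a bounded mixed-integer polyhedron, the pieces can be taken to correspond to the feasible integer assignments.

An iteration is *critical* if it stops the algorithm or performs the update in Step 6. Raising $f^{\rm low}$ multiplies $\Delta$ by $\alpha$, so it happens only at critical iterations. Each update in Step 6 shrinks $\hat\Delta$ by a factor of at least $1/\alpha$. Hence, there are at most $\kappa:=1+\log_{1/\alpha}(\Delta_0/\varepsilon)$ critical iterations. They divide the iterates into at most $\kappa$ *phases*, each computed with fixed $\hat x$ and $f^{\rm low}$.

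Within a phase, the level $f^{\rm lev}=(1-\alpha)f^{\rm up}+\alpha f^{\rm low}$ does not increase, so the convex sets $K_k$ defining the iterates are nested. Moreover, $f^{\rm up}$ is the minimum of its initial value and $\min\{U(y):y\in\bigcup_jY^j\}$. Thus, **within a phase, the iterate is a function of the bundles alone**. We set

$$\delta:=\frac{\alpha\varepsilon}{6L},\qquad Q:=\kappa F\Big(1+\frac{D^2}{\delta^2}\Big).$$

**Lemma 1.** *Consider any bundles and bounds such that $\Delta>\varepsilon$ and $f^{\rm up}\le U(y)$ for all $y\in\bigcup_jY^j$. For every $x\in\mathcal X\cap K$, there is an index $j$ such that all points of $Y^j$ are more than $2\delta$ away from $x$.*

**Proof of Lemma 1.** Otherwise, choose $y_j\in Y^j$ with $\|y_j-x\|\le2\delta$ for each $j$. Then $f^j(y_j)\le\check f^j(x)+2\delta L_j$ and $\|y_1-y_j\|\le4\delta$. Therefore, $f^{\rm up}\le U(y_1)\le f^{\rm lev}+6L\delta$, which gives $\Delta\le\varepsilon$. □

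Let $d_i(k)$ be the squared distance from $\hat x$ to $\mathcal X_i\cap K_k$, with value $+\infty$ if this set is empty. If $y$ is the projection of $\hat x$ onto a closed convex set that contains $y'$, then

$$\|y'-\hat x\|^2\ge\|y-\hat x\|^2+\|y'-y\|^2.\tag{3}$$

**Lemma 2.** *Assume H1 and H2. (a) Any family of iterates that are pairwise more than $\delta$ apart has at most $Q$ members. (b) There are at most $Q$ non-overlapping intervals $[k,k']$, each inside a phase, such that $d_i(k)<\infty$ and $d_i(k')>d_i(k)+\delta^2$ for some $i$.*

**Proof of Lemma 2.** Fix a phase and a piece $\mathcal X_i$. The sequence $d_i$ is non-decreasing, with values in $[0,D^2]\cup\{\infty\}$, so it has at most $1+D^2/\delta^2$ increases of the kind in (b). An iterate $x_k\in\mathcal X_i$ is the projection of $\hat x$ onto $\mathcal X_i\cap K_k$. By (3), successive members of the family in this piece and phase raise $d_i$ by more than $\delta^2$, so there are at most $1+D^2/\delta^2$ of them. Summing over phases and pieces proves both claims. □

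For the synchronous schedule $\mathcal A_k=W$, all bundles coincide, and the two lemmas give $\tau\le Q+1$.

**Theorem 1.** *Assume H1 and H2. If every set of at most $F$ workers is contained in infinitely many batches, then Algorithm 1 stops.*

**Proof of Theorem 1.** Otherwise, the algorithm eventually remains in one phase. Ignore the pieces for which $\mathcal X_i\cap K_k$ becomes empty. For each other piece, the projections $y_i(k)$ of $\hat x$ onto $\mathcal X_i\cap K_k$ form a Cauchy sequence by (3). Let $y_i$ be their limit.

Lemma 1, applied to $y_i(k)$, yields the same index $m_i$ for infinitely many $k$. As bundles only grow, every point ever returned by $m_i$ is at least $2\delta$ away from $y_i$. A sufficiently late batch containing all the $m_i$ receives an iterate within $\delta$ of some $y_i$. Worker $m_i$ later returns this point, which is a contradiction. □

For $F=1$, the condition only requires every worker to be responsive, as in Reference [4].

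We now turn to random schedules. A *sweep* of $B\subset W$ is a sequence of consecutive, pairwise disjoint batches whose union contains $B$. A sweep has at most $w$ batches. Under H3, define

$$\sigma(B):=\max_{1\le t\le w}\mathbb P\big(\mathcal A_1,\dots,\mathcal A_t\text{ is a sweep of }B\big),\qquad \sigma_F:=\min_{|B|=\min\{F,w\}}\sigma(B).\tag{4}$$

The probabilities $\pi_j:=\mathbb P(j\in\mathcal A_1)$ satisfy $\pi_j\ge\sigma_F/w$, by a union bound applied to a set $B$ containing $j$.

**Theorem 2.** *Assume H1–H3 and $\sigma_F>0$. Then*

$$\mathbb E[\tau]\le1+\frac{w^2(w+2)Q}{\sigma_F}.$$

**Proof of Theorem 2.** A *hit* occurs when a worker is sent an iterate more than $\delta$ away from all points previously sent to it. By Lemma 2(a), there are at most $wQ$ hits.

We divide the iterations after the first into blocks. A block is *successful* if it contains a critical iteration, a hit, or an increase of some $d_i$ as in Lemma 2(b). There are at most $\kappa+wQ+Q\le(w+2)Q$ successful blocks. It therefore suffices to define the blocks so that, conditionally on the past,

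$$\mathbb E[\text{length}]\le\frac{w^2}{\sigma_F}\,\mathbb P(\text{success}).\tag{5}$$

Suppose that a block starts after a non-terminal iteration $k$. Add to each bundle $Y^j$ the point currently held by worker $j$, and call the result $Y^j_*$. Keeping $\hat x$ and $f^{\rm low}$ fixed, these enlarged bundles define an upper bound $f^{\rm up}_*$, a level set $K_*\subset K_k$ and squared distances $d_i^*$.

*Case 1: $f^{\rm up}_*-f^{\rm low}\le\varepsilon$, or $d_i^*>d_i(k)+\delta^2$ for some $i$ with $d_i(k)<\infty$.* Let the block last until every worker has answered or the algorithm has stopped. It is then certainly successful. Its expected length is at most $\sum_j1/\pi_j\le w^2/\sigma_F$, so (5) holds.

*Case 2: otherwise.* For each $i$ with $d_i(k)<\infty$, let $y_i$ be the projection of $\hat x$ onto the nonempty set $\mathcal X_i\cap K_*$. By Lemma 1, there is a worker $m_i$ such that all points of $Y_*^{m_i}$ are more than $2\delta$ away from $y_i$. Choose a set $B$ of size $\min\{F,w\}$ containing all the $m_i$. Give the block the length $t$ that attains $\sigma(B)$. With probability at least $\sigma_F$, its batches form a sweep of $B$. Condition on this event and on the unordered family of batches. The $t!$ orders are then equally likely.

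In a sweep, each worker answers at most once, so all orders lead to the same final bundles. If every order produces a critical iteration, success is certain. If not, all orders without a critical iteration end with the same iterate $x$ and the same level set $K'$, where $K_*\subset K'\subset K_k$. Fix $i$ with $x\in\mathcal X_i$. Then $d_i(k)<\infty$, and (3) gives

$$\|y_i-x\|^2\le d_i^*-\|x-\hat x\|^2\le d_i^*-d_i(k)\le\delta^2.$$

Thus, $x$ is more than $\delta$ away from all points of $Y_*^{m_i}$. The batch containing $m_i$ comes last with probability $1/t$, and in that event the block contains a critical iteration or a hit. The success probability is therefore at least $\sigma_F/w$. Since $t\le w$, (5) holds again. □

### 2.3. Lagged and Dynamic Asynchronous Level Decomposition

We consider two modifications of Step 8, neither of which uses coordination.

In the *lagged* variant, the workers in $\mathcal A_k$ receive $x_{k-1}$ instead of $x_k$.

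In the *dynamic* variant, any worker may evaluate any component, as in Section 2.3 of Reference [6]. Worker $j$ starts with component $j$. Afterwards, the workers in $\mathcal A_k$ receive $x_k$ together with a component $j$ whose bundle $Y^j$ is farthest from $x_k$, an empty bundle being infinitely far.

**Theorem 3.** *Assume H1 and H2. (a) Under H3 with $\min_j\pi_j>0$, the lagged variant satisfies $\mathbb E[\tau]\le1+2wQ/\min_j\pi_j$. (b) On every schedule, the dynamic variant satisfies $\tau\le1+w^2Q$.*

**Proof of Theorem 3.** Lemmas 1 and 2 hold unchanged for both variants.

(a) For $2\le k\le\tau$, let $m$ be the smallest index that Lemma 1 provides for $x_{k-1}$ at iteration $k-1$. Call iteration $k$ a success for $m$ if $m\in\mathcal A_k$. Given the past, this has probability at least $\min_j\pi_j$.

Let $k_1<k_2<\cdots$ be the successes for a fixed worker. The point $x_{k_i-1}$ enters its bundle by iteration $k_{i+1}\le k_{i+2}-1$. Hence, $x_{k_i-1}$ and $x_{k_{i'}-1}$ are more than $2\delta$ apart whenever $i'\ge i+2$. Applying Lemma 2(a) to odd and even $i$ separately gives at most $2Q$ successes per worker, and the bound follows.

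(b) A worker returns each point before receiving another. By Lemma 1, the iterates sent to a fixed worker with a fixed component are therefore pairwise more than $2\delta$ apart. There are $w^2$ such pairs, and every non-terminal iteration sends at least one point. Lemma 2(a) completes the proof. □

## 3. Modeling Details and Case Studies

We write $x=(z,u)$ and denote the unit vectors of $\mathbb R^w$ by $e_m$. The tangent to $u^2$ at $p$ is

$$\ell_p(u):=2pu-p^2=u^2-(u-p)^2.$$

Throughout Sections 3 and 4, $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$ are fixed. We say that the algorithm *stalls* at iteration $k$ if it does not stop, its bounds and center retain their initial values, and $f(x_k)\ge f_*+1$.

### 3.1. Two Quadratic Components

A small example shows the mechanism. Let $w=2$ and $\mathcal X=\{z\in\{0,1\}^2:z_1+z_2\le1\}\times[0,1]$, with

$$c^Tx=u-\tfrac95(z_1+z_2),\qquad f^j(z,u)=\frac{(u-16z_j)^2+64z_j}{80},\qquad b_j=-\tfrac1{40}.$$

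Start from $x_0=(0,1)$ with $f^{\rm up}=f(x_0)=41/40$, and choose $f^{\rm low}$ so that $f^{\rm lev}=-1$. Here $f_*=0$, while $f>1.8$ whenever $z\ne0$. The segment $z=0$ is infeasible for the MP. Let the workers answer in the order $2,1,2,1,\dots$

The cut of worker $j$ at a point with $z_j=0$ and $u=p$ is $[\ell_p(u)+(64-32p)z_j]/80$. The first two iterates are $x_1=(e_1,67/82)$ and, after a lexicographic tie-break, $x_2=(e_2,17/42)$. For $p\ge u$, the cut is strictly decreasing in $p$. So, as long as each worker $j$ receives only points with $z_j=0$, its newest cut strictly raises the model on the remaining feasible set, and the $u$-coordinates of the iterates strictly decrease.

If $p_1,p_2$ are the $u$-coordinates of the latest returned points, the MP constraint on the segment $z=e_m$ reads

$$u\le\frac{32p_m+p_1^2+p_2^2}{80+2p_1+2p_2}.$$

For $k\ge3$, the worker that has just answered has the smaller $p_j$. The MP therefore selects the other worker's segment. By induction, worker $j$ never sees a point with $z_j=1$, and the algorithm stalls forever.

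### 3.2. A Family of Hard Instances

Fix $B\subset W$ with $F=|B|\ge1$, and relabel the workers so that $1\in B$. Let

$$\mathcal X:=\Big\{(z,u)\in[0,1]^{w+1}:\ \sum_jz_j\le1,\ \ z_j=0\ (j\notin B),\ \ z_j\in\{0,1\}\ (j\in B\setminus\{1\})\Big\}.\tag{6}$$

Apart from the coordinates fixed at zero, there are $F-1$ binary and two continuous variables. Put $E_m:=\{e_m\}\times[0,1]$ for $m\in B$. The $F$ pieces of $\mathcal X$ are the segments $E_m$ with $m\ne1$ and the square $\{(te_1,u):t,u\in[0,1]\}$, which has $E_1$ as an edge.

Choose weights $0<a_j\le1/(3w)$ and write $\bar a:=\sum_ja_j\le1/3$. Choose also a set $P\subset(0,2/3]\cup\{1\}$ containing $1$, and vectors $\varphi_j(p)\in\mathbb R^w$ for $p\in P$, with $\|\varphi_j(p)\|_\infty\le a_j/2$. Define

$$h^j_p(z,u):=a_j\ell_p(u)+\langle\varphi_j(p),z\rangle,\qquad f^j:=\max\Big\{10z_j-1,\ \sup_{p\in P}h^j_p\Big\},\qquad c^Tx:=u-7\sum_jz_j.\tag{7}$$

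On $\mathcal X$, we have $h^j_p>-2a_j>-1$. We take $b_j=-2a_j$, $L_j=10$ and $x_0=(0,1)$. Direct substitution gives

$$f(x_0)=1+\bar a,\qquad -2<f_*\le f(0,0)\le0,\qquad f\ge2-2\bar a\ge f(x_0)\ \text{ on every }E_m.\tag{8}$$

We start with $f^{\rm up}=f(x_0)$ and $\Delta_0=(8+\bar a)/\alpha$. Then $f^{\rm low}<-7<f_*$, and the level is $-7$.

Let $\mathcal C(F,w)$ be the class of instances, including their initial data, with $w$ components, at most $F$ pieces, $D\le\sqrt3$, $L\le15w$ and $\Delta_0\le9/\alpha$. All instances (6)–(7) belong to this class.

We next describe the trajectory obtained when the small vectors $\varphi_j$ are ignored. Given a schedule, let $R_k:=\mathcal A_1\cup\dots\cup\mathcal A_k$. For $j\in R_k$, let $s_j(k)<k$ be the iteration at which worker $j$ was sent the point of its latest answer received by iteration $k$. For its first answer, $s_j(k)=0$. Set $u_0:=1$, and let $u_k$ be the root of the affine function

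$$G_k(u):=u+\sum_{j\in R_k}a_j\ell_{u_{s_j(k)}}(u)-2\sum_{j\notin R_k}a_j.\tag{9}$$

**Lemma 3.** *For every schedule, $2/3\ge u_1>u_2>\dots>0$, and each $G_k$ has slope at least $1$.*

**Proof of Lemma 3.** By induction, $G_k$ has slope at least $1$ and $G_k(0)<0$, so $u_k>0$. Also, $u_1\le2\bar a\le2/3$.

For $k\ge2$, passing from $G_{k-1}$ to $G_k$ changes only the terms with $j\in\mathcal A_k$. In each of them, a tangent $\ell_p$ with $p\ge u_{k-1}$ replaces either the constant $-2$ or a tangent $\ell_q$ with $q>p$. Both replacements strictly increase the value at $u_{k-1}$. Thus, $G_k(u_{k-1})>0$ and $u_k<u_{k-1}$. □

The vectors $\varphi_j$ decide which segment is selected. When $P$ contains $u_0,\dots,u_k$, define

$$S_k:=\sum_{j\in R_k}\varphi_j(u_{s_j(k)}),\qquad \theta_k:=\inf\{|u_k-p|:\ p\in P\cup\{0\},\ p\ne u_k\}.$$

**Lemma 4.** *Fix a schedule and $T\in\mathbb N\cup\{\infty\}$. Suppose that $P$ contains $u_k$ for every integer $k\le T$, and that:*

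*(i) $\|\varphi_j(p)-\varphi_j(q)\|_\infty\le a_j(p-q)^2/4$ for all $j\in W$ and $p,q\in P$;*

*(ii) $\theta_k>0$ and $\|S_k\|_\infty\le\theta_k/4$ for $1\le k\le T$;*

*(iii) for $1\le k\le T$, every $m$ minimizing the coordinate $S_k(m)$ over $B$ lies outside $\mathcal A_k$.*

*Then Algorithm 1 stalls at every iteration $k\le T$ on the instance (6)–(7).*

**Proof of Lemma 4.** We show by induction that the algorithm stalls at iteration $k$, that $x_k$ lies on some $E_m$, and that any worker $j$ receiving $x_k$ returns the cut $h^j_{u_k}$.

The last assertion holds for $k=0$, since $h^j_1-h^j_q=a_j(1-q)^2\ge a_j/9$ at $x_0$ for $q\ne1$. Let $k\ge1$, and assume the assertions for the earlier iterations. By (8) and $U\ge f$, the upper bound has not improved, so the level is still $-7$. Write $M(x):=c^Tx+\sum_j\check f^j(x)$ for the current model.

*Step 1: the active cuts.* Let $|v-u_k|\le\theta_k/4$, which implies $0<v\le3/4$. Take distinct $p,q\in P$ with either $p=u_k$ or $u_k<p<q$. In both cases,

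$$\ell_p(v)-\ell_q(v)=(q-p)^2+2(q-p)(p-v)\ge\tfrac12(q-p)^2.$$

Indeed, $|p-v|\le|q-p|/4$ in the first case, and the cross term is positive in the second. Together with (i), this yields

$$h^j_p(e_m,v)-h^j_q(e_m,v)\ge\tfrac14a_j(p-q)^2\qquad(m\in B).\tag{10}$$

By Lemma 3 and (10), the latest cut of each worker in $R_k$ dominates its earlier cuts at $(e_m,v)$. Consequently, $M(e_m,v)=G_k(v)+S_k(m)-7$.

*Step 2: the segments.* Let $\gamma_k\ge1$ be the slope of $G_k$, and put $v_m:=u_k-S_k(m)/\gamma_k$. By (ii), Step 1 applies to $v_m$, so $M(e_m,v_m)=-7$. The function $M$ is strictly increasing in $u$. Hence, the feasible point of $E_m$ nearest to $x_0$ is $(e_m,v_m)$, at squared distance $1+(1-v_m)^2$.

*Step 3: the square.* The slopes of $M$ are at most $1+2\bar a\le5/3$ in $u$, and at most $-7+\bar a/2\le-41/6$ in $z_1$. Suppose that $(te_1,u)$ is feasible and $t<1$. Then $M(e_1,u+4(1-t))\le-7$, so $u\le v_1-4(1-t)$. Since $v_1\le3/4$,

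$$t^2+(1-u)^2\ge t^2+2(1-t)+(1-v_1)^2>1+(1-v_1)^2.$$

Such a point cannot solve the MP.

*Step 4: the new iterate.* The MP is feasible, and $x_k=(e_m,v_m)$ for some $m$ minimizing $S_k(m)$ over $B$. By (8), the algorithm stalls. By (iii), each $j\in\mathcal A_k$ has $z_j=0$ at $x_k$, so the piece $10z_j-1$ is inactive. By (10), $h^j_{u_k}$ exceeds every other $h^j_q$ at $x_k$ by at least $a_j\theta_k^2/4$. These affine functions have uniformly bounded gradients, so $f^j=h^j_{u_k}$ near $x_k$. Worker $j$ must therefore return this cut. □

## 4. Results

We first treat a schedule that is fixed in advance.

**Theorem 4.** *Fix a schedule, and suppose that a nonempty set $B$ of $F$ workers is contained in none of its batches. There is an instance in $\mathcal C(F,w)$, with $F-1$ binary and two continuous variables, on which Algorithm 1 stalls at every iteration.*

**Proof of Theorem 4.** Take $a_j=a:=1/(3w)$ and $P=\{u_k:k\ge0\}$. For $k\ge1$, choose $m_k\in B\setminus\mathcal A_k$ and set

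$$\eta_k:=\frac{a}{2^{k+3}}\min_{0\le i\le k}(u_i-u_{i+1})^2,\qquad V_k:=-\eta_ke_{m_k},\qquad V_0:=0.$$

Let $n_j(s)$ be the first iteration after $s$ at which worker $j$ answers, or $\infty$ if there is none. Define

$$\varphi_j(u_s):=\sum_{k\le n_j(s),\ j\in\mathcal A_k}\frac{V_k-V_{k-1}}{|\mathcal A_k|}.$$

Then $\|\varphi_j(u_s)\|_\infty\le2\sum_k\eta_k\le a/4$. For $s<s'$, the sums defining $\varphi_j(u_s)$ and $\varphi_j(u_{s'})$ differ only in terms with $k\ge s+2$. Hence,

$$\|\varphi_j(u_s)-\varphi_j(u_{s'})\|_\infty\le2\sum_{k\ge s+1}\eta_k\le\frac a4(u_s-u_{s+1})^2\le\frac a4(u_s-u_{s'})^2,$$

which is condition (i) of Lemma 4.

The iteration $n_j(s_j(k))$ is that of the latest answer of worker $j$ up to $k$. The sum defining $S_k$ therefore telescopes to $V_k$. Since $\theta_k=\min\{u_{k-1}-u_k,\,u_k-u_{k+1}\}$, condition (ii) holds. The unique minimizer in (iii) is $m_k$. Lemma 4 with $T=\infty$ concludes the proof. □

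For periodic schedules and $F\le w$, Theorems 1 and 4 give an exact criterion. Algorithm 1 stops on all instances with $F$ pieces if and only if every $F$ workers appear together in some batch.

For random schedules, the instance cannot depend on the order of the answers. Instead, we make the iterate record how often each worker has answered.

**Theorem 5.** *Let $B$ be a nonempty set of $F$ workers, and let $T\in\mathbb N$. There is an instance in $\mathcal C(F,w)$, with polyhedral components, $F-1$ binary variables and two continuous variables, that has the following property. On every schedule, Algorithm 1 stalls at each iteration $k\le T$ for which $\mathcal A_1,\dots,\mathcal A_k$ contains no sweep of $B$.*

**Proof of Theorem 5.** Let $N_j(k)$ be the number of answers of worker $j$ in iterations $1,\dots,k$, and let $N(k):=(N_j(k))_{j\in W}$.

*Step 1: choosing the weights.* For a fixed sequence $\mathcal A_1,\dots,\mathcal A_k$ with $k\ge1$, the root $u_k$ of (9) is a rational function of $a=(a_1,\dots,a_w)$. It is continuous on the closed orthant $a\ge0$, where the slopes of the functions (9) are at least $1$. At $a=e_j/4$, only worker $j$ contributes to (9), and $u_k=\nu_{N_j(k)}$, where

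$$\nu_0=\frac12,\qquad \nu_1=\frac16,\qquad \nu_{i+1}=\frac{\nu_i^2}{4+2\nu_i}\quad(i\ge1).$$

This sequence is strictly decreasing. Two sequences of batches with different count vectors therefore define different rational functions.

There are finitely many sequences of length at most $T$. We can thus choose $a\in(0,1/(3w))^w$ so that different count vectors always give different values of $u_k$. Let $P$ consist of all these values and the point $1$. Each $p\in P$ determines a count vector, with $N=0$ for $p=1$.

*Step 2: choosing the perturbations.* Put $\psi(i):=(w+1)^i-1$. If $p\in P$ has count vector $N$, define

$$\varphi_j(p):=\eta\Big[\psi(N_j+1)\,e_j-\sum_{m\in W}\psi(N_m)\,e_m\Big].$$

Since $P$ is finite, a sufficiently small $\eta>0$ ensures $\|\varphi_j(p)\|_\infty\le a_j/2$ and conditions (i) and (ii) of Lemma 4, for all schedules simultaneously. We have $N_m(s_m(k))+1=N_m(k)$ for $m\in R_k$, and $\psi(0)=0$. It follows that

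$$\frac{S_k(m)}\eta=\psi(N_m(k))-\sum_{j\in R_k}\psi\big(N_m(s_j(k))\big).\tag{11}$$

*Step 3: verifying condition (iii).* Suppose that no sweep of $B$ ends at iteration $k$, and let $s:=\max_{j\in R_k}s_j(k)<k$. The batches $\mathcal A_{s+1},\dots,\mathcal A_k$ are pairwise disjoint, because a worker $j$ answering twice among them would have $s_j(k)>s$. Hence, they do not cover $B$, and some $m\in B$ has $N_m(k)=N_m(s)$. For this $m$, (11) gives $S_k(m)\le0$.

On the other hand, let $m\in\mathcal A_k$ and $i:=N_m(k)$. Then $N_m(s_j(k))\le i-1$ for all $j\in R_k$, so

$$\frac{S_k(m)}\eta\ge\psi(i)-w\,\psi(i-1)=(w+1)^{i-1}+w-1>0.$$

No minimizer over $B$ belongs to $\mathcal A_k$. Lemma 4, applied up to the iteration under consideration, completes the proof. □

A polyhedral component equals the least $y$ that dominates all its affine pieces. The instances of Theorem 5 are therefore two-stage mixed-integer linear programs with complete recourse.

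**Corollary 1.** *Let $1\le F\le w$, and assume H2 and H3. If $\sigma_F>0$, then Algorithm 1 satisfies*

$$\frac1{4w\,\sigma_F}\ \le\ \sup_{\mathcal C(F,w)}\mathbb E[\tau]\ \le\ \frac{C\,w^6}{\sigma_F},$$

*where $C$ depends only on $\alpha$ and $\varepsilon$. If $\sigma_F=0$, the supremum is infinite.*

**Proof of Corollary 1.** On $\mathcal C(F,w)$, we have $Q=O(w^3)$, so Theorem 2 gives the upper bound.

For the lower bound, choose $B$ attaining $\sigma_F$. The first $T$ batches contain a sweep of $B$ with probability at most $Tw\sigma_F$. Take $T=\lfloor1/(2w\sigma_F)\rfloor$; the claim is trivial if $T=0$. On the instance of Theorem 5, $\tau\ge T+1$ with probability at least $1/2$. If $\sigma_F=0$, then $T$ can be arbitrary. □

Suppose now that the evaluation times are independent exponential variables with a common rate, and that the master's time is negligible. Each batch is then a single uniformly random worker.

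**Corollary 2.** *For uniformly random singleton batches and $1\le F\le w$,*

$$\frac1{\sqrt e}\Big(\frac{ew}F\Big)^{F/2}\le\frac1{\sigma_F}\le\Big(\frac{ew}F\Big)^{F},\qquad \frac1{\sigma_w}=\frac{w^w}{w!}.$$

*In particular, the worst-case expected number of iterations over $\mathcal C(w,w)$ is $e^{w+O(\log w)}$.*

**Proof of Corollary 2.** Taking $t=F$ in (4) gives $\sigma_F\ge F!/w^F\ge(F/(ew))^F$. For $F=w$, only $t=w$ is possible.

For any $t\le w$, the first $t$ workers are distinct with probability at most $e^{-t(t-1)/(2w)}\le\sqrt e\,e^{-t^2/(2w)}$. Given this event, they cover $B$ with probability at most $(t/w)^F$. The product is largest at $t^2=Fw$, which gives the remaining inequality. The last assertion follows from Corollary 1 and Stirling's formula. □

Table 1 compares the dispatch rules. A lag of a single iteration replaces an exponential worst case by a polynomial one.

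**Table 1.** Worst-case number of iterations over $\mathcal C(w,w)$, for fixed $\alpha$ and $\varepsilon$. The synchronous method takes $O(w^3)$ iterations of $w$ answers each.

| Dispatch rule | Schedule | Iterations |
|---|---|---|
| Newest iterate | Any fixed sequence of singletons | $\infty$ |
| Newest iterate | Uniformly random singletons | $e^{w+O(\log w)}$ in expectation |
| Lagged | Uniformly random singletons | $O(w^5)$ in expectation |
| Dynamic | Any | $O(w^5)$ |

Larger batches need not help. If every batch has exactly $b$ workers and $b$ does not divide $w$, then no sweep of $W$ exists. By Theorem 5, no finite bound then holds on $\mathcal C(w,w)$.

## 5. Conclusions

On mixed-integer sets, coordination does more than supply upper bounds: it ensures that every component is eventually evaluated at the points the master favors. Known Lipschitz constants cannot take over this role. In our constructions, every iterate is at least as costly as the starting point. The negative results therefore persist even if the exact value $f(x_k)$ is given to the master for updating its upper bound. They do not affect the algorithm of Reference [6], which does coordinate. They also give its dynamic task allocation a use beyond load balancing, since the assignment rule of Theorem 3 makes coordination unnecessary when Lipschitz constants are known.

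Our lower bounds are worst-case statements for an exactly solved MP. The instances of Theorem 5 have a very large number of affine pieces and rely on very small differences between the segments. Our upper bounds are linear in $F$, which may itself be exponential in the number of binary variables. Whether the exponential slowdown occurs on instances of polynomial encoding length remains open.
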